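\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\pf}{\mathbf{p}}
\newcommand{\Pf}{\mathbf{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Sh}{\widehat{\mathcal{S}}}
\newcommand{\Hk}{\mathcal{H}_0^{\kappa,\mathrm{partial}}}
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\mFDR}{mFDR}
\DeclareMathOperator{\Proj}{Proj}

\title{\bf Joint Mirror Procedure Revisited:\\ A Counting Proof of Finite Sample FDR Control}
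\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mediation and replicability studies look for features at which several null hypotheses are all false. The joint mirror (JM) procedure of Deng, He and Zhang selects such features by unmasking p-values interactively. Their main theorem says that, at nominal level $q$, the false discovery rate (FDR) over features with at least $\kappa$ null components is at most $q/\kappa$. Its proof rests on a coupling and a backward supermartingale. We prove the theorem in full by reflecting one p-value and counting. The key observation is that if either of two controls would be rejected once reflected, then the procedure takes the same steps whichever of the two is reflected. This carries the leave-one-out method of Barber, Cand\`es and Samworth over to interactive procedures. The same argument shows that every JM procedure controls the modified FDR, which Deng, He and Zhang proved for rejection regions determined by the masked p-values alone.
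\end{abstract}

\section{Introduction}

Suppose that each of $m$ features is examined by $K$ tests, and that a feature is of interest only if all $K$ of its null hypotheses are false. In mediation analysis $K=2$, since a mediator must respond to the exposure and also act on the outcome \citep{MacKinnon2002}. In replicability analysis the tests come from $K$ studies, and the number of studies in which a feature is null leads to the partial conjunction hypotheses of \citet{BH2008}.

\citet{DHZ2023} proposed the joint mirror (JM) procedure for this problem. It compares the number of p-value vectors in a rejection region with the number in $K$ mirror images of that region, and shrinks the region until the comparison is favorable. The procedure is interactive: vectors that leave the region or its images are revealed, and may guide every later choice. Theorem~1 of that paper bounds the false discovery rate (FDR) for partial conjunction nulls under any such strategy. Theorem~2 bounds a larger quantity, the modified FDR (mFDR), provided that the candidate regions depend only on the masked p-values.

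Two methods of proof lie behind results of this kind. The first is optional stopping, used by \citet{STS2004} and \citet{BC2015,BC2019} and extended to interactive procedures by \citet[Lemma~2]{LF2018}. The proof of Theorem~1 in \citet{DHZ2023} adapts that lemma. Written out, it conditions on the masked data to obtain Bernoulli variables, equalizes their parameters by auxiliary randomization, verifies a supermartingale property in an enlarged filtration, applies optional stopping, and evaluates a binomial expectation.

The second method, and the closest to ours, is the leave-one-out argument of \citet{BCS2020} for knockoffs. We take two ideas from it: to trade each false discovery for a control by flipping one sign, and to compare the two data sets obtained by flipping two different controls. That comparison is made between two thresholds on a common scale. \citet{DHZ2023} use it to prove their Theorem~2, where the extra assumption supplies one nested family of regions shared by all the flipped data sets. An interactive procedure has no such family, because a flip can change which regions are proposed. Among recent work, \citet{DF2026} give three proofs of FDR control for competition procedures, including a flip-one proof. \citet{Soloff2026} bounds a boundary error rate by a sign flip followed by a pathwise bound, which is also the layout used here. In both papers the hypotheses are ordered by scores that a flip leaves unchanged. We know of no earlier leave-one-out proof that allows interactive unmasking.

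We show that the common family of regions is unnecessary. It is enough to run the procedure on the two flipped data sets side by side. This has two consequences.
\begin{itemize}
\item \textit{A simpler proof.} Theorem~1 of \citet{DHZ2023} follows from the mirror assumption in integral form and one deterministic induction. None of the five steps of the optional stopping proof is needed, and neither is a comparison of thresholds.
\item \textit{Modified FDR under interaction.} The inequality that we prove contains their Theorem~2 without its extra assumption, so one argument replaces two. In particular, it covers the variants JM.Product and JM.EmptyPoset, for which they observed mFDR control in simulations.
\end{itemize}

Section~\ref{sec:method} defines the procedure and states the results, and Section~\ref{sec:disc} comments on the role of the assumptions. The complete proof is in Appendix~\ref{sec:proof}. Appendix~\ref{sec:general} treats a more general masking scheme. Theorem and algorithm numbers from \citet{DHZ2023} refer to the 2023 arXiv version.

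\section{Methodology}\label{sec:method}

\subsection{Basic setups}

The data form a matrix $\Pf=(p_{ki})\in[0,1]^{K\times m}$, whose column $\pf_i$ holds the p-values of feature $i$. Let $\Scal_{0i}\subseteq\{1,\dots,K\}$ be the fixed set of tests in which feature $i$ is null, and put $\kappa_i=|\Scal_{0i}|$. For $1\le\kappa\le K$, the partial conjunction null set is $\Hk=\{i:\kappa_i\ge\kappa\}$. The case $\kappa=1$ is the composite null set $\mathcal H_0$. For a selected set of features $\Sh$, the two error rates are
\[
\FDR_\kappa=\Eb\left\{\frac{|\Sh\cap\Hk|}{|\Sh|\vee1}\right\},
\qquad
\mFDR=\Eb\left\{\frac{\sum_{i\in\Sh}\kappa_i}{|\Sh|\vee1}\right\}.
\]

\subsection{Conditional mirror conservatism}

\begin{defn}[\citealp{DHZ2023}]
The vector $\pf_i$ is \emph{conditionally mirror conservative} if, for each $k\in\Scal_{0i}$, the conditional law $\mu$ of $p_{ki}$ given the other coordinates of $\pf_i$ satisfies
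\begin{equation}\label{eq:mirror}
\mu([a_1,a_2])\le\mu([1-a_2,1-a_1])\qquad\text{for all }0\le a_1\le a_2\le 1/2 .
\end{equation}
\end{defn}

The definition permits dependence within a column, and it permits discrete p-values.

\subsection{Joint mirror procedure}\label{sec:JM}

The \emph{rejection side} is the cube $\Rcal=[0,1/2)^K$. The $k$th \emph{mirror side} $\Acal^k$ is its image under the reflection $x_k\mapsto1-x_k$ of the $k$th coordinate. These $K+1$ sets are disjoint. The map $\Proj$ applies $x\mapsto\min\{x,1-x\}$ to every coordinate, and so hides which of them contains a given vector.

The procedure maintains a \emph{masked set} $\Mcal_t$, starting from
\[
\Mcal_{-1}=\{i:\pf_i\in\Rcal\cup\Acal^1\cup\dots\cup\Acal^K\}.
\]
Let $R_t$ be the number of $i\in\Mcal_t$ with $\pf_i\in\Rcal$. The other $A_t=|\Mcal_t|-R_t$ masked features lie on mirror sides and are called \emph{controls}. What the analyst sees at step $t$ is the \emph{view}
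\[
W_t=\bigl(\Mcal_t,\ A_t,\ R_t,\ (\Proj\pf_i)_{i\in\Mcal_t},\ (\pf_i)_{i\notin\Mcal_t}\bigr).
\]
Given a level $q\in(0,1)$, a JM procedure repeats the following for $t=0,1,\dots$
\begin{enumerate}
\item Choose $\Mcal_t\subseteq\Mcal_{t-1}$ as a Borel function of the earlier views $W_{-1},\dots,W_{t-1}$.
\item If $(1+A_t)/(R_t\vee1)\le q$ or $R_t=0$, stop, set $\tau=t$, and reject the features in $\Sh=\{i\in\Mcal_t:\pf_i\in\Rcal\}$.
\end{enumerate}
A run that never stops rejects nothing. We write $\Sh(\Pf)$ and $A_\tau(\Pf)$ to show the input. Directly from the two steps,
\begin{equation}\label{eq:facts}
i\in\Sh\quad\Longrightarrow\quad i\in\Mcal_t\ \text{ for all }t\le\tau,\quad\text{and}\quad 1+A_\tau\le q|\Sh| .
\end{equation}

\begin{remark}[Rejection regions and unmasking rules]
This description includes both forms of the procedure in \citet{DHZ2023}, whose $\sigma$-field $\mathcal F_t$ is generated by $W_t$. Their Algorithm~1 chooses shrinking regions $\Rcal_t\subseteq\Rcal$, with $\Rcal_t$ measurable with respect to $\mathcal F_{t-1}$. This is the choice $\Mcal_t=\{i\in\Mcal_{t-1}:\Proj\pf_i\in\Rcal_t\}$. Their unmasking rules, including Algorithm~2, remove one index at each step. Rules that use independent randomness, for example to break ties, are covered by conditioning on the random seed.
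\end{remark}

\begin{theorem}[Finite sample FDR control]\label{thm:fdr}
Fix $\kappa\in\{1,\dots,K\}$. Assume that for every $i\in\Hk$, the vector $\pf_i$ is conditionally mirror conservative and independent of $(\pf_j)_{j\ne i}$. Then every JM procedure satisfies
\begin{equation}\label{eq:main}
\sum_{i\in\Hk}\kappa_i\,\Eb\left[\frac{\one\{i\in\Sh\}}{|\Sh|\vee1}\right]\le q .
\end{equation}
In particular, $\FDR_\kappa\le q/\kappa$.
\end{theorem}

The last assertion is Theorem~1 of \citet{DHZ2023}, under the same hypotheses. The columns outside $\Hk$ may have any joint law. When $\kappa=1$, the left side of \eqref{eq:main} is the mFDR, which gives the following.

\begin{corollary}[Finite sample mFDR control]
If the assumptions of Theorem~\ref{thm:fdr} hold with $\kappa=1$, then every JM procedure has $\mFDR\le q$.
\end{corollary}

The idea of the proof is as follows. Reflecting a null coordinate turns a false discovery into a control, and by \eqref{eq:mirror} it leads to data that are at least as likely. So we may count, in place of false discoveries, the controls that would be rejected if they alone were reflected back. The procedure cannot tell which of these controls has been reflected. Hence, when one is reflected, all the others stay masked to the end and are counted in $A_\tau$. There are therefore at most $1+A_\tau\le q|\Sh|$ of them.

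\section{Discussions}\label{sec:disc}

The proof accounts for each constant in the result. The $1$ in $1+A_\tau$ is the control that has been reflected. The weight $\kappa_i$ is the number of coordinates through which feature $i$ can be reflected. For $K=1$, after conditioning on the covariates, the argument also proves FDR control for the AdaPT procedure of \citet{LF2018} with thresholds below $1/2$.

Independence is used only to pass from \eqref{eq:mirror} to the same inequality for the law of $p_{ki}$ given all other entries of $\Pf$. That conditional inequality could be assumed instead, as in the leave-one-out analysis of knockoffs \citep{BCS2020,Zhang2026}. Our argument gives no guarantee under general dependence between features, such as the block correlation in the simulations of \citet{DHZ2023}.

\appendix

\section{Proofs of the Theoretical Results}\label{sec:proof}

Let $\Pf^{ki}$ be the matrix $\Pf$ with the single entry $p_{ki}$ replaced by $1-p_{ki}$, and let
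\[
\Ccal(\Pf)=\{(k,i): i\in\Sh(\Pf^{ki})\}
\]
be the set of entries whose reflection gets their own feature rejected. We need two lemmas. The first restates the assumption, and the second involves no probability.

\begin{lemma}\label{lem:reflect}
Let $\pf_i$ be conditionally mirror conservative and independent of the other columns, and let $k\in\Scal_{0i}$. If $f\ge0$ is a Borel function with $f(\Pf)=0$ whenever $p_{ki}\ge1/2$, then $\Eb f(\Pf)\le\Eb f(\Pf^{ki})$.
\end{lemma}

\begin{lemma}\label{lem:count}
For every matrix $\Pf$ and every $(k,i)\in\Ccal(\Pf)$, we have $|\Ccal(\Pf)|\le q\,|\Sh(\Pf^{ki})|$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
Let $i\in\Hk$ and $k\in\Scal_{0i}$. Feature $i$ can be rejected only if $p_{ki}<1/2$, so Lemma~\ref{lem:reflect} and then Lemma~\ref{lem:count} give
\begin{equation}\label{eq:chain}
\Eb\left[\frac{\one\{i\in\Sh(\Pf)\}}{|\Sh(\Pf)|\vee1}\right]
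\le
\Eb\left[\frac{\one\{(k,i)\in\Ccal(\Pf)\}}{|\Sh(\Pf^{ki})|\vee1}\right]
\le
q\,\Eb\left[\frac{\one\{(k,i)\in\Ccal(\Pf)\}}{|\Ccal(\Pf)|\vee1}\right].
\end{equation}
Sum over all such pairs $(k,i)$. On the left, feature $i$ appears $\kappa_i$ times. On the right, the fractions add up to at most $1$. This proves \eqref{eq:main}. Since $\kappa_i\ge\kappa$ in every term, $\kappa\FDR_\kappa\le q$ follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reflect}]
Let $\mu$ and $\mu'$ be the conditional laws of $p_{ki}$ and $1-p_{ki}$ given all other entries of $\Pf$. By independence and \eqref{eq:mirror}, $\mu\le\mu'$ on closed subintervals of $[0,1/2]$. The inequality extends to all subintervals by monotone limits, to their finite disjoint unions by additivity, and to all Borel subsets of $[0,1/2]$ by the monotone class theorem. Integrate $f$ in the entry $(k,i)$ against both measures, and average over the other entries.
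\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
If $(l,j)\in\Ccal(\Pf)$, then $\pf_j\in\Acal^l$. As the mirror sides are disjoint, distinct members of $\Ccal(\Pf)$ belong to distinct features.

Take any $(l,j)\in\Ccal(\Pf)$ other than $(k,i)$, and run the procedure on $\Pf^{ki}$ and on $\Pf^{lj}$. The two inputs have the same projections and agree outside columns $i$ and $j$. In each input, one of these two columns is on the rejection side and the other is on a mirror side. In particular, the runs start from the same $\Mcal_{-1}$.

Suppose that both runs reach step $t$ with the same earlier views and the same $\Mcal_t$. The first run rejects $i$ and the second rejects $j$, so by \eqref{eq:facts} this common set contains both $i$ and $j$. The two columns are thus masked in both runs, and together they contribute one to $R_t$ and one to $A_t$. Hence the views $W_t$ agree, and the runs either both stop or both continue with the same $\Mcal_{t+1}$.

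By induction the runs end with the same masked set, which contains $j$. So $j$ is one of the $A_\tau(\Pf^{ki})$ controls left at the end of the first run. Counting $(k,i)$ itself and using \eqref{eq:facts},
\[
|\Ccal(\Pf)|\le1+A_\tau(\Pf^{ki})\le q\,|\Sh(\Pf^{ki})| .\qedhere
\]
\end{proof}

\section{Generalized JM Procedure}\label{sec:general}

Following \citet{CF2021}, the supplement of \citet{DHZ2023} also allows mirror sides of a different size from the rejection side. Fix $0<\alpha\le\lambda<\nu\le1$ and put $\zeta=(\nu-\lambda)/\alpha$. Let $h(x)=(\nu-x)/\zeta$ for $x\in(\lambda,\nu]$, and $h(x)=x$ otherwise. In Section~\ref{sec:JM}, take
\[
\Rcal=[0,\alpha)^K,\qquad
\Acal^k=\{\mathbf x: x_k\in(\lambda,\nu],\ x_l\in[0,\alpha)\text{ for }l\ne k\},
\]
let $\Proj$ apply $h$ to every coordinate, and replace $q$ by $\zeta q$ in the stopping rule. They prove $\FDR_\kappa\le q/\kappa$ for this procedure when the null densities are non-decreasing. The counting argument recovers this bound and adds mFDR control.

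\begin{theorem}[General masking scheme]
Fix $\kappa\in\{1,\dots,K\}$. Assume that for every $i\in\Hk$, the vector $\pf_i$ is independent of the other columns, and that for each $k\in\Scal_{0i}$ the entry $p_{ki}$ has a non-decreasing conditional density given the rest of $\pf_i$. Then the generalized procedure satisfies \eqref{eq:main}.
\end{theorem}

\begin{proof}
Now let $\Pf^{ki}$ have $h(p_{ki})$ in place of $p_{ki}$, and set
\[
\Ccal(\Pf)=\{(k,i):p_{ki}\in(\lambda,\nu],\ i\in\Sh(\Pf^{ki})\}.
\]
Since $h\circ h=h$, the matrices $\Pf$ and $\Pf^{ki}$ have the same projections. The proof of Lemma~\ref{lem:count} therefore gives $|\Ccal(\Pf)|\le\zeta q|\Sh(\Pf^{ki})|$ for $(k,i)\in\Ccal(\Pf)$.

Let $i\in\Hk$ and $k\in\Scal_{0i}$, and let $g$ be the conditional density of $p_{ki}$ given all other entries. For $x\in[0,\alpha)$ we have $x<\nu-\zeta x$, so every Borel function $\varphi\ge0$ satisfies
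\[
\int_0^\alpha\varphi(x)g(x)\,dx
\le\int_0^\alpha\varphi(x)g(\nu-\zeta x)\,dx
=\frac1\zeta\int_\lambda^\nu\varphi(h(y))g(y)\,dy .
\]
Using this in place of Lemma~\ref{lem:reflect}, we obtain \eqref{eq:chain} with its middle term divided by $\zeta$. Summing over $(k,i)$ as before proves \eqref{eq:main}.
\end{proof}

\end{document}
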